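# Kronecker STAP Without a Covariance Model: Sharp Oracle Inequalities from a Single Gaussian Snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker STAP filter removes a spatial subspace and a temporal subspace from a $p\times q$ radar snapshot. It was derived from a Kronecker product covariance model, and in simulations it converged after one training sample. This paper shows that one-sample training does not depend on the model. Let the interference be zero-mean circular complex Gaussian with any positive definite covariance. Let $Y$ be the output of any fixed Kronecker filter that removes $r<\min(p,q)$ spatial and temporal directions in total. Removing the $r$ leading left and $r$ leading right singular vectors of one training snapshot leaves, on a new snapshot, expected power at most $E\|Y\|_F^2+rE\|Y\|^2$. The power of the canceled clutter does not appear, and no eigengap is needed. No one-snapshot rule of bounded rank can lower the coefficient $r$ uniformly in the dimensions. If the training snapshot contains $w$ targets of any amplitude, independent of the interference, the result holds with $r+w$ in place of $r$. For exchangeable snapshots with an arbitrary distribution, we give a soft Kronecker filter of controlled size. Trained on $n$ snapshots, it has excess risk at most $r/(n+1)$ in a saturated power loss, and this term is also optimal. As an application, we bound the SINR loss in spherically invariant clutter, averaged over a bank of steering vectors.

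## I. Introduction

Space-time adaptive processing (STAP) learns a clutter cancelation filter from training range bins. Few bins resemble the bin under test, and those that do may contain moving targets. The central question is therefore how little training is enough.

Greenewald, Zelnio and Hero [1] proposed a filter that projects away a spatial subspace and a temporal subspace together. They derived it for a clutter covariance $A\otimes B$ with low rank factors. Their analysis assumes this model, a large number $n$ of training snapshots, and a target orthogonal to the clutter. It bounds the expected SINR loss factor below by about $1-1/n$. Their simulations show more: the residual clutter has already converged at $n=1$, where that bound says nothing.

We prove that this behavior comes from the form of the filter. For Gaussian interference with any positive definite covariance, if some small Kronecker filter cancels the interference well, then so does the filter read off from the SVD of one snapshot. This holds although one snapshot determines neither the covariance nor, in general, the subspaces of the good filter.

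### A. Previous Approaches

Sample matrix inversion needs about $2pq$ snapshots for $p$ antennas and $q$ pulses [2]. Low rank STAP needs about twice the clutter rank [3], [4]. Kronecker structured radar filters are studied further in [5], [6].

For a Gaussian covariance that is exactly a Kronecker product, error bounds free of the condition number are known [7], [8]. Adding thermal noise or a jammer generally takes the covariance outside that model. Sums of Kronecker products can be estimated in Frobenius norm [9], [10], but those error bounds grow with the clutter power. Tang, Yuan and Zhang [11] study the same two-sided projection as we do, with the goal of recovering its subspaces under a spiked model. We bound the output power of the filter and make no identifiability assumption.

The noiseless case of our main theorem follows from a lemma of Flanders [12]. Suppose that every matrix in a linear space has rank at most $r$, and that one of them has rank exactly $r$. Then removing its column space and row space annihilates the whole space. A direct perturbation of this lemma divides by the $r$th singular value, which we avoid. Noncommutative Khintchine inequalities [13] also relate random matrices to row and column decompositions, but concern their existence rather than learning them from a sample. The oversampling factor in (5) below resembles that of the randomized range finder [14], whose sample matrix has independent, identically distributed columns.

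Our proofs use three earlier ideas. The first is Gaussian integration by parts for spectral functions, as in unbiased risk estimation [15]. The second is the correlation argument for plurisubharmonic functions of Barthe and Cordero-Erausquin [16], which builds on Hu [17]. The third is leave-one-out counting of leverage scores, as in [18].

The contributions of this paper are: 1) an oracle inequality with leading constant one for a filter trained on one Gaussian snapshot, which may contain targets; 2) a distribution-free oracle inequality for $n$ exchangeable snapshots; 3) lower bounds showing that both remainder terms have optimal constants, the first in the target-free case; and 4) an average SINR guarantee that does not assume target orthogonality.

Section II gives the data model and Section III the filters. Section IV states the guarantees, and Section V evaluates them in two examples. Proofs are in the appendices.

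We write $\|M\|$ for the spectral norm and $s_1(M)\ge s_2(M)\ge\cdots$ for the **squared** singular values, padded with zeros. All projections are orthogonal, and $P^\perp=I-P$. We repeatedly use Weyl's inequality
$$s_{j+l}(M)\le s_j(M')\quad\text{whenever }\operatorname{rank}(M-M')\le l. \tag{1}$$

## II. Data Model

Let $X\in\mathbb C^{p\times q}$ be the total interference in a range bin, consisting of clutter, jamming and noise. Let $x=\mathrm{vec}(X)$ stack its rows, and put $\Sigma=E[xx^H]$. No structure is imposed on $\Sigma$. "Gaussian" always means zero-mean circular complex Gaussian.

A constant Doppler target contributes a matrix of rank one [1]. A training snapshot with $w$ targets therefore has the form
$$M=X+Z,\qquad \operatorname{rank}Z\le w. \tag{2}$$
We assume that $Z$ is deterministic or independent of $X$. Its amplitudes and directions are unrestricted.

### A. Kronecker Filters

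A pair of projections $(P,Q)$, acting on $\mathbb C^p$ and $\mathbb C^q$, defines the Kronecker filter $X\mapsto P^\perp XQ^\perp$. Its matrix is $F=P^\perp\otimes(Q^\perp)^T$. Its *size* is $\operatorname{rank}P+\operatorname{rank}Q$, and its *residual* is
$$R(P,Q)=E\|P^\perp XQ^\perp\|_F^2=\operatorname{tr}(F\Sigma). \tag{3}$$
This is the mean squared residual reported in [1]. For learned projections, $R(\hat P,\hat Q)$ is the residual on an independent test snapshot, conditional on the training data.

For a unit steering vector $d$, the weight vector is $Fd$. Its SINR loss factor relative to the optimal weight $\Sigma^{-1}d$ is
$$\rho(d)=\frac{(d^HFd)^2}{(d^HF\Sigma Fd)(d^H\Sigma^{-1}d)}\in[0,1],$$
with $\rho(d)=0$ if $Fd=0$.

## III. Kronecker STAP Without Covariance Estimation

### A. Training on One Snapshot

> **Algorithm 1 (one-snapshot Kronecker STAP).** Input: a snapshot $M$ and a rank $k$.
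> 1. Compute the $k$ leading left and right singular vectors of $M$.
> 2. Let $\hat P$ and $\hat Q$ project onto their respective spans.
> 3. Return the filter $X\mapsto\hat P^\perp X\hat Q^\perp$.

For $k=1$, this gives the subspaces of the least squares fit in [1] applied to one snapshot. Indeed, that fit maximizes $|\operatorname{tr}(M^HAMB^T)|$ over factors of unit Frobenius norm. The maximum is $\|M\|^2$, attained at the projections onto the leading singular vectors.

### B. Non-Gaussian Interference

One snapshot cannot suffice for every distribution, since a rare source may be absent from it. We therefore combine several snapshots with random phases.

> **Algorithm 2 (random-phase Kronecker STAP).** Input: snapshots $X_1,\dots,X_n$ and a level $\lambda>0$.
> 1. Draw $t_1,\dots,t_n$ independently and uniformly from the unit circle, and form $S=\sum_i t_iX_i$.
> 2. Set $F_A=(I+SS^H/\lambda)^{-1/2}$ and $F_B=(I+S^HS/\lambda)^{-1/2}$.
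> 3. Return the filter $X\mapsto F_AXF_B$.

Define the saturated power of a matrix by
$$D_\lambda(M)=\sum_j\frac{s_j(M)}{\lambda+s_j(M)}.$$
It is close to $\|M\|_F^2/\lambda$ when $\|M\|^2\ll\lambda$, and each strong rank one component adds at most one. The effective number of directions that Algorithm 2 removes on each side is
$$\operatorname{tr}(I-F_A^2)=\operatorname{tr}(I-F_B^2)=D_\lambda(S).$$
Each algorithm needs one SVD of a $p\times q$ matrix.

### C. Jamming and Multipass Data

Many covariances far from a Kronecker product admit a small Kronecker filter. Consider a sum $\sum_l A_l\otimes B_l$ with positive semidefinite factors. Removing the range of the lower rank factor in each term annihilates the sum, with a filter of size at most $\sum_l\min(\operatorname{rank}A_l,\operatorname{rank}B_l)$.

Likewise, stack $K$ passes along the antenna dimension, with one calibration vector per pass as in [1]. The clutter is annihilated by a filter of size $K$, whatever the temporal covariances and the coherence between passes. Each source with a fixed spatial signature or a fixed temporal signature adds at most one to the size.

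## IV. Residual and SINR Analysis

In this section $(P,Q)$ is a fixed reference pair and $Y=P^\perp XQ^\perp$ is its output. The pair may be chosen with full knowledge of the distribution of $X$. The algorithms do not know it.

**Theorem IV.1 (One-snapshot oracle inequality).** *Let $X$ be Gaussian with any covariance $\Sigma\succ0$, and let $(P,Q)$ have size at most $r$, where $r\ge1$. Apply Algorithm 1 to the snapshot (2), with $r+w\le k<\min(p,q)$, and put $m=k+1-r-w$. Then*
$$E\,R(\hat P,\hat Q)\le R(P,Q)+(r+w)\,E\Big[\frac1m\sum_{j=1}^m s_j(Y)\Big]. \tag{4}$$
*In particular,*
$$E\,R(\hat P,\hat Q)\le\min\Big\{R(P,Q)+(r+w)E\|Y\|^2,\ \ \frac{k+1}{k+1-r-w}\,R(P,Q)\Big\}. \tag{5}$$

The proof is in Appendix A. The bound depends only on what the reference filter leaves behind. The part $X-Y$ that it removes may have any power and any correlation with $Y$.

If the power of $Y$ is spread over many singular values, as it is for thermal noise, the first bound in (5) is close to $R(P,Q)$ already at $k=r+w$. For arbitrary $Y$, any admissible $k\ge(1+1/\varepsilon)(r+w)-1$ gives a factor of at most $1+\varepsilon$.

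The next result, proved in Appendix B, shows that no other use of the snapshot improves the coefficient $r$.

**Theorem IV.2 (Optimality for one snapshot).** *Fix integers $r,k\ge1$ and a number $0<c<1$, and let $p=q$ be sufficiently large. Consider any rule, possibly randomized, that maps one target-free snapshot to projections $\hat P,\hat Q$ of rank at most $k$ each. There are a Gaussian law with $\Sigma\succ0$ and a pair $(P,Q)$ of size $r$ such that*
$$E\,R(\hat P,\hat Q)>R(P,Q)+c\,r\,E\|Y\|^2.$$

We next specialize to the spherically invariant random vector (SIRV) model of [1],
$$X=\tau C+W.$$
Here $C$ is Gaussian with covariance $\Sigma_c$, $W$ is white Gaussian noise of variance $\sigma^2>0$, and $\tau>0$ is a random texture. The three are independent.

**Corollary IV.3 (One-snapshot SINR).** *In the SIRV model, suppose that $\beta=E[\tau^2]E[\tau^{-2}]$ is finite and that a Kronecker filter of size $r\ge1$ annihilates $C$. Let $Z$ be independent of $(\tau,C,W)$, and run Algorithm 1 with $k=r+w<\min(p,q)$. For every orthonormal basis $d_1,\dots,d_{pq}$ of steering vectors,*
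$$\frac1{pq}\sum_{l=1}^{pq}E\,\rho(d_l)\ge1-(1+6\beta)\,k\Big(\frac1p+\frac1q\Big).$$

The proof is in Appendix C. For Gaussian clutter $\beta=1$. When $\beta k\ll\min(p,q)$, one snapshot thus gives nearly optimal SINR in nearly all angle-Doppler cells, uniformly in the clutter power.

By comparison, low rank STAP removes at most $n$ dimensions of $\mathbb C^{pq}$ after $n$ snapshots. Its residual grows without bound with the clutter power unless $n\ge\operatorname{rank}\Sigma_c$. Under the assumptions of the corollary, this rank can be $r\max(p,q)$.

When $p$ is small, the condition $k<p$ is restrictive. Tiling several snapshots relaxes it, as Appendix C also shows.

**Corollary IV.4 (Tiled snapshots).** *Arrange $n=ab$ independent Gaussian snapshots with covariance $\Sigma\succ0$ in an $a\times b$ block matrix. Let them contain $w$ targets in total, independent of the interference. Run Algorithm 1 with*
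$$k=a\operatorname{rank}P+b\operatorname{rank}Q+w,\qquad 1\le k<\min(ap,bq).$$
*Let $W_A$ and $W_B$ be the averages of the diagonal blocks of $\hat P^\perp$ and $\hat Q^\perp$. Then $\operatorname{tr}(I-W_A)=k/a$ and $\operatorname{tr}(I-W_B)=k/b$. For an independent test snapshot $X'$,*
$$E\|W_A^{1/2}X'W_B^{1/2}\|_F^2\le R(P,Q)+\frac kn\,E\|\mathbf Y\|^2,$$
*where $\mathbf Y$ is an $a\times b$ block matrix of independent copies of $Y$.*

Finally, we drop all assumptions on the distribution of a snapshot. The next two theorems are proved in Appendix D.

**Theorem IV.5 (Distribution-free oracle inequality).** *Let $X_1,\dots,X_n,X$ be exchangeable, for example independent and identically distributed. Train Algorithm 2 on $X_1,\dots,X_n$ with any fixed $\lambda>0$. For every pair $(P,Q)$ of size at most $r$,*
$$E\,D_\lambda(F_AXF_B)\le E\,D_\lambda(Y)+\frac r{n+1}. \tag{6}$$
*The effective number of directions removed on each side satisfies*
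$$E\,D_\lambda(S)\le r+n\,E\,D_\lambda(Y). \tag{7}$$

No moments are required. Targets may be included in the law of the snapshots. By (1), they increase $E D_\lambda(Y)$ by at most their mean number per bin.

To express the result in ordinary power, suppose that $r\ge1$ and $R(P,Q)\le R_*$ with $R_*>0$. Take $\lambda=\varepsilon nR_*/r$, and let $\mathcal G$ be the event $\|F_AXF_B\|^2\le\varepsilon\lambda$. The right side of (6) is at most $(1+1/\varepsilon)r/n$. Outside $\mathcal G$ the loss is at least $\varepsilon/(1+\varepsilon)$. On $\mathcal G$ the output power is at most $(1+\varepsilon)\lambda$ times the loss. Hence
$$E\big[\|F_AXF_B\|_F^2\,\mathbf 1_{\mathcal G}\big]\le(1+\varepsilon)^2R_*,\qquad \Pr(\mathcal G^c)\le\Big(1+\frac1\varepsilon\Big)^2\frac rn,\qquad E\,D_\lambda(S)\le\Big(1+\frac1\varepsilon\Big)r.$$
At fixed accuracy and failure probability, the required training size is therefore $O(r)$, whatever the dimensions and the distribution.

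**Theorem IV.6 (Optimality for $n$ snapshots).** *Fix $r,k,n\ge1$, $\lambda>0$ and $0<c<1$, and let $p=q$ be sufficiently large. Consider any rule, possibly randomized, that maps $n$ snapshots to contractions $F_A,F_B$ with $\operatorname{tr}(I-F_A^HF_A)\le k$ and $\operatorname{tr}(I-F_BF_B^H)\le k$. There is an exchangeable sequence, annihilated by a Kronecker filter of size $r$, for which*
$$E\,D_\lambda(F_AXF_B)\ge\frac{c\,r}{n+1}.$$
*The same holds for an i.i.d. sequence with $c/e$ in place of $c$.*

## V. Numerical Examples

Both examples are closed-form evaluations.

First take the dimensions simulated in [1], $p=3$ and $q=150$. Let the clutter be Gaussian with a rank one spatial factor and any temporal covariance, and train on one target-free snapshot with $k=1$. The reference filter removes the spatial clutter vector, so $Y$ is unitarily equivalent to $\sigma G$ for a standard Gaussian $2\times150$ matrix $G$. Since $E\|GG^H-150I\|_F^2=600$, we have $E\|G\|^2\le150+\sqrt{600}<175$. Theorem IV.1 gives
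$$E\,R(\hat P,\hat Q)\le475\,\sigma^2$$
at every clutter power. For scale, the thermal noise alone has input power $450\,\sigma^2$.

Next take $X=\operatorname{diag}(\sqrt a\,g_1,g_2)$ with independent standard Gaussians $g_1,g_2$. This is a limit of positive definite models. Let $k=r=1$, and let the reference filter remove the first row. Both bounds in (5) equal $2$. Algorithm 1 selects the first entry with probability $a/(1+a)$ and then leaves residual $1$. Otherwise it leaves residual $a$. The expected residual is $2a/(1+a)$, which tends to $2$ as $a\to\infty$. Here the remainder in (4) is the cost of a strong source that happens to fade in the training snapshot.

## VI. Conclusion

The Kronecker STAP filter can be trained without a covariance model. For Gaussian interference, one snapshot gives a filter that removes $r$ directions on each side and competes with every Kronecker filter of total size $r$, with an optimal remainder. For exchangeable interference, a random-phase sum gives excess saturated power at most $r/(n+1)$.

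The guarantees hold in expectation, and the SINR bound is an average over a bank of steering vectors. We have not proved a guarantee for each individual steering vector, nor that the dependence on the number of training targets is optimal.

## Appendix A: Proof of Theorem IV.1

The proof bounds the test residual by complex Laplacians of two spectral functions of the training snapshot. Integration by parts then replaces the Laplacians by first derivatives, which are controlled by scaling.

For a real function $G$ of a complex matrix, define the Wirtinger derivatives
$$\partial G(M)[H]=\partial_tG(M+tH)\big|_{t=0},\qquad \mathcal LG(M)[H]=\partial_t\bar\partial_tG(M+tH)\big|_{t=0}.$$
A continuous function is *plurisubharmonic* if its restriction to every complex line is subharmonic. For a smooth function, this means that the complex Hessian is positive semidefinite. Convex functions are plurisubharmonic.

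Fix $\delta>0$ and set
$$T(M)=\sum_{j>k}s_j(M),\qquad \phi(M)=\sum_{i\le k}\log\big(s_i(M)+\delta\big).$$
Both functions are locally Lipschitz, with gradients of at most linear growth, and are invariant under $M\mapsto e^{i\theta}M$. They are smooth on the open set $\Omega=\{M:s_k(M)>s_{k+1}(M)\}$. On $\Omega$, scaling $M$ gives
$$\partial T(M)[M]=T(M),\qquad \partial\phi(M)[M]=\sum_{i\le k}\frac{s_i}{s_i+\delta}\le k. \tag{8}$$

**Lemma A.1.** *Let $M\in\Omega$ have leading rank $k$ singular projections $\hat P,\hat Q$. For every $H$, we have $\mathcal L\phi(M)[H]\ge0$. For every number $\mu\ge s_{k+1}(M)+\delta$,*
$$\mathcal LT(M)[H]+\mu\,\mathcal L\phi(M)[H]\ge\|\hat P^\perp H\hat Q^\perp\|_F^2. \tag{9}$$

*Proof.* Let $h_{ij}$ be the entries of $H$ in full left and right singular bases of $M$, with $h_{ij}=0$ if $i>p$ or $j>q$. For $G(M)=\operatorname{tr}(M^HM)^l$, differentiation gives
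$$\mathcal LG(M)[H]=l\sum_{a+b=l-1}\operatorname{tr}\big[H(M^HM)^aH^H(MM^H)^b\big].$$
Thus, for a polynomial $g$ and $G(M)=\operatorname{tr}g(M^HM)$,
$$\mathcal LG(M)[H]=\sum_{i,j}\frac{\psi(s_i)-\psi(s_j)}{s_i-s_j}\,|h_{ij}|^2,\qquad \psi(s)=sg'(s). \tag{10}$$
At equal arguments the quotient means $\psi'(s_i)$.

By Runge's theorem and the Cauchy integral formula, (10) also holds when $g$ is holomorphic near each of the disjoint intervals $[0,s_{k+1}]$ and $[s_k,s_1]$. Take $g=0$ near the first interval. Near the second, take either $g(s)=s$, which gives $G=\|M\|_F^2-T$, or $g(s)=\log(s+\delta)$, which gives $G=\phi$. For $i\le k<j$, put
$$c_{ij}=\frac{|h_{ij}|^2+|h_{ji}|^2}{s_i-s_j}\ge0.$$
Since $s/(s+\delta)$ is increasing, (10) yields
$$\mathcal LT(M)[H]=\|\hat P^\perp H\hat Q^\perp\|_F^2-\sum_{i\le k<j}s_j\,c_{ij},\qquad \mathcal L\phi(M)[H]\ge\sum_{i\le k<j}\frac{s_i}{s_i+\delta}\,c_{ij}.$$
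Finally, $\mu s_i/(s_i+\delta)\ge(s_j+\delta)s_i/(s_i+\delta)\ge s_j$ for $i\le k<j$. ∎

**Lemma A.2.** *For each fixed $H$ and Lebesgue almost every $M$, the complex line $M+\mathbb CH$ lies in $\Omega$. Moreover, $\phi$ is plurisubharmonic on $\mathbb C^{p\times q}$.*

*Proof.* By symmetry assume $p\le q$. We show that the semialgebraic set $\Omega^c$ has real codimension at least three. On this set $MM^H$ has a repeated eigenvalue, because $k<p$.

On matrices of rank $p$, the map $M\mapsto MM^H$ is a submersion, and Hermitian matrices with a repeated eigenvalue have codimension three. Matrices of rank $p-1$ form a connected analytic manifold of codimension at least two. The discriminant of $MM^H$ does not vanish identically there, so its zero set has codimension at least three. Matrices of smaller rank have codimension at least four.

Hence $\Omega^c+\mathbb CH$ has measure zero, which is the first claim. By Lemma A.1, $\phi$ satisfies the submean inequality on almost every line in each direction. By continuity it does so on every line. ∎

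The next lemma is a gradient form of the correlation inequality in [16]. We include the argument for completeness.

**Lemma A.3.** *Let $z$ be standard Gaussian in $\mathbb C^N$. Let $u,v$ be real, locally Lipschitz, plurisubharmonic functions whose gradients grow at most polynomially. If $u(e^{i\theta}z)=u(z)$ for all $\theta$, then*
$$\sum_{l=1}^N E\big[\bar\partial_lu\;\partial_lv\big]\ge0.$$

*Proof.* Decompose Gaussian $L^2$ into the orthogonal spaces $\mathcal H_{a,b}$ of complex Hermite polynomials of bidegree $(a,b)$ [19]. The operators $\partial_l$ and $\bar\partial_l$ lower $a$ and $b$, respectively, by one. On $\mathcal H_{a,b}$, we have $\sum_l\partial_l^*\partial_l=a$ and $\sum_l\bar\partial_l^*\bar\partial_l=b$, and a phase rotation acts as multiplication by $e^{i(a-b)\theta}$.

Thus $u$ has components only where $a=b$. Put $c_a=\langle v_{a,a},u_{a,a}\rangle$. Since $u$ is real, the sum in the lemma equals $\sum_l\langle\partial_lv,\partial_lu\rangle=\sum_a a\,c_a$. This series converges absolutely because both gradients are in $L^2$.

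For $0<\gamma<1$, define $u_\gamma(z)=E'u(\gamma z+\sqrt{1-\gamma^2}\,z')$, where $z'$ is an independent copy of $z$. Define $v_\gamma$ likewise. These functions are smooth and plurisubharmonic, and the smoothing multiplies $\mathcal H_{a,b}$ by $\gamma^{a+b}$. Two positive semidefinite Hessians have a nonnegative trace inner product, so
$$0\le\sum_{j,l}\langle\partial_j\bar\partial_lv_\gamma,\partial_j\bar\partial_lu_\gamma\rangle=\sum_{a\ge1}a^2\gamma^{4a}c_a.$$
Multiplying by $4/\gamma$ and integrating over $(0,1)$ gives $\sum_a a\,c_a\ge0$. ∎

We now prove the theorem. Condition on $Z$. Write $X=\sum_{l=1}^{pq}z_lE_l$, where $z$ is standard Gaussian and the fixed matrices $E_l$ form a basis. In particular, $M=X+Z$ has a density. Define
$$u(z)=\frac1m\sum_{j\le m}s_j(Y),\qquad \mu(z)=u(z)+\delta.$$
The function $u$ is phase invariant. It is also convex, because $mu$ is the maximum of $\|\Pi Y\|_F^2$ over projections $\Pi$ of rank $m$.

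Since $X-Y=PX+P^\perp XQ$ has rank at most $r$, inequality (1) gives
$$s_{k+1}(X+tZ)\le s_m(Y)\le u\quad\text{for all }t\in\mathbb C, \tag{11}$$
and
$$T(M)\le\sum_{j\ge m}s_j(Y)=\|Y\|_F^2-mu+s_m(Y)\le\|Y\|_F^2-(m-1)u. \tag{12}$$

*Step 1: the test residual.* Regard $T(M)$ and $\phi(M)$ as functions of $z$, and let $\Delta=\sum_l\partial_l\bar\partial_l$. By (9) and (11), almost surely
$$R(\hat P,\hat Q)=\sum_l\|\hat P^\perp E_l\hat Q^\perp\|_F^2\le\Delta T+\mu\,\Delta\phi. \tag{13}$$

*Step 2: integration by parts.* Let $b$ be $1$ or $\mu$, and let $g$ be $\phi$ or $\|M\|_F^2-T$. We claim that
$$E[b\,\partial_l\bar\partial_lg]=E[b\,z_l\partial_lg]-E[\bar\partial_lb\;\partial_lg]. \tag{14}$$
By Lemma A.2, $g$ is smooth in $z_l$ on all of $\mathbb C$ for almost every value of the other coordinates. By (10), $\partial_l\bar\partial_lg\ge0$ there. Integrate by parts in $z_l$ against the Gaussian density, inserting smooth cutoffs that increase to one and whose gradients tend uniformly to zero. The left side converges monotonically. The first-order terms converge by dominated convergence. This proves (14), including integrability.

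Identity (14) also holds for the polynomial $\|M\|_F^2$, and hence for $T$. For a number $\mu$, put $G_\mu=T+\mu\phi$. In the expression $\partial G_\mu$, the number $\mu$ is held fixed during differentiation and then set equal to $\mu(z)$. Taking expectations in (13) gives
$$E\,R(\hat P,\hat Q)\le E\,\partial G_\mu(M)[X]-\sum_lE[\bar\partial_lu\;\partial_l\phi]\le E\,\partial G_\mu(M)[X]. \tag{15}$$
The last inequality is Lemma A.3 with $v(z)=\phi(X+Z)$.

*Step 3: the targets.* For almost every fixed $z$, the function $\omega(t)=G_{\mu(z)}(X+tZ)$ is smooth on $\mathbb C$ by Lemma A.2. It is subharmonic by (9) and (11). Green's formula gives
$$\frac1{2\pi}\int_0^{2\pi}\partial G_\mu(X+e^{i\theta}Z)[e^{i\theta}Z]\,d\theta=\frac1\pi\int_{|t|\le1}\partial_t\bar\partial_t\omega\;dA\ge0.$$
By phase invariance, the integrand on the left equals $\partial G_\mu(e^{-i\theta}X+Z)[Z]$. Both $\mu$ and the law of $z$ are phase invariant, so its expectation does not depend on $\theta$. Therefore
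$$E\,\partial G_\mu(M)[Z]\ge0. \tag{16}$$

*Step 4: conclusion.* Substitute $X=M-Z$ in (15), and use (16), (8) and (12):
$$E\,R(\hat P,\hat Q)\le E[T(M)+k\mu]\le R(P,Q)+(k-m+1)\,Eu+k\delta.$$
Since $k-m+1=r+w$, letting $\delta\to0$ proves (4). The inequalities $u\le\|Y\|^2$ and $u\le\|Y\|_F^2/m$ give (5). ∎

## Appendix B: Proof of Theorem IV.2

Put $N=p-r$, $\ell=\log N$ and $a=\ell^2$. Draw independent Haar orthonormal bases $(u_j)$ and $(v_j)$ of $\mathbb C^p$. Given these bases, let
$$X=\sqrt a\sum_{j\le r}g_ju_jv_j^H+\sum_{j>r}g_ju_jv_j^H,$$
with independent standard Gaussians $g_j$. Let $P$ project onto the span of $u_1,\dots,u_r$, and let $Q=0$. Then $R(P,Q)=N$ and $E\|Y\|^2=\sum_{j=1}^N1/j\le1+\ell$.

For the projections returned by the rule, define
$$\pi_j=\|\hat Pu_j\|^2+\|\hat Qv_j\|^2,\qquad \omega_j=\|\hat P^\perp u_j\|^2\,\|\hat Q^\perp v_j\|^2.$$
Then $\sum_j\pi_j\le2k$ and $\omega_j\ge\max(0,1-\pi_j)$. Hence
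$$R(\hat P,\hat Q)=a\sum_{i\le r}\omega_i+\sum_{j>r}\omega_j\ge a\sum_{i\le r}\omega_i+N-2k. \tag{17}$$

Expectations now include the random bases. Fix $i\le r$, and let $s$ be the squared modulus of the coefficient of $u_iv_i^H$. Let $E_0$ refer to the model in which this coefficient has variance $1$ instead of $a$. The likelihood ratio is $a^{-1}e^{(1-1/a)s}$. Under $E_0$, the $N+1$ terms with indices $i,r+1,\dots,p$ are exchangeable, and permuting them leaves $X$ unchanged. Thus $E_0\pi_i\le2k/(N+1)$, and
$$aE\omega_i=E_0\big[e^{(1-1/a)s}\omega_i\big]\ge E_0\big[e^{(1-1/a)s}\,\mathbf 1_{s\le\ell}\,(1-\pi_i)\big]\ge\int_0^\ell e^{-s/a}\,ds-\frac{2k\,e^\ell}{N+1}\ge\ell-1-2k.$$
By (17), some choice of the bases gives an expected excess residual of at least $r(\ell-1-2k)-2k$. For large $N$, this is strictly greater than $cr(1+\ell)$.

It remains to make the covariance positive definite. Apply the argument to the randomized rule that first adds white Gaussian noise of variance $\eta$ and then runs the given rule. Replacing the test covariance $\Sigma$ by $\Sigma+\eta I$ only increases the residual. Under $\Sigma+\eta I$, the quantities $R(P,Q)$ and $E\|Y\|^2$ do not depend on the bases and are continuous at $\eta=0$. The strict inequality therefore persists for small $\eta>0$. ∎

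## Appendix C: Proofs of Corollaries IV.3 and IV.4

*Corollary IV.3.* A real $p\times q$ matrix with independent standard normal entries has a spectral norm with mean at most $\sqrt p+\sqrt q$ [20] and variance at most one. Separating real and imaginary parts gives
$$E\|W\|^2\le2\sigma^2\big[(\sqrt p+\sqrt q)^2+1\big]\le5\sigma^2(p+q).$$
Let $F$ be the learned filter matrix, and put $\nu=\operatorname{tr}F=(p-k)(q-k)\ge pq-k(p+q)$. Conditional on the training texture, Theorem IV.1 applies with covariance $\tau^2\Sigma_c+\sigma^2I$ and $Y=P^\perp WQ^\perp$. It gives
$$\tau^2E[\operatorname{tr}(F\Sigma_c)\mid\tau]+\sigma^2\nu\le\sigma^2pq+5k\sigma^2(p+q).$$
Hence $E\operatorname{tr}(F\Sigma_c)\le6k\sigma^2(p+q)E[\tau^{-2}]$. The test covariance is $\Sigma=E[\tau^2]\Sigma_c+\sigma^2I$, so
$$E\operatorname{tr}(F\Sigma)\le\sigma^2(\nu+\Lambda),\qquad \Lambda=6\beta k(p+q).$$
Since $d_l^H\Sigma^{-1}d_l\le\sigma^{-2}$, the Cauchy–Schwarz inequality yields
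$$\sum_lE\rho(d_l)\ge\frac{\sigma^2\big(\sum_lE\,d_l^HFd_l\big)^2}{\sum_lE\,d_l^HF\Sigma Fd_l}\ge\frac{\nu^2}{\nu+\Lambda}\ge\nu-\Lambda.$$
Dividing by $pq$ proves the claim. ∎

*Corollary IV.4.* Apply Theorem IV.1 to the block matrix, with reference pair $(I_a\otimes P,\,I_b\otimes Q)$. The reference residual is $nR(P,Q)$, and the block matrix of targets has rank at most $w$. The test blocks are independent and centered. Conditional on the training data, the residual of the learned block filter is therefore
$$\sum_{i\le a,\;j\le b}E\operatorname{tr}\big[(\hat P^\perp)_{ii}X'(\hat Q^\perp)_{jj}X'^H\big]=n\,E\|W_A^{1/2}X'W_B^{1/2}\|_F^2.$$
Divide (5) by $n$. The trace identities follow from $\operatorname{tr}\hat P=\operatorname{tr}\hat Q=k$. ∎

## Appendix D: Proofs of Theorems IV.5 and IV.6

Rescale the data so that $\lambda=1$, and write $D=D_1$. For any matrix $M$, put $F_A(M)=(I+MM^H)^{-1/2}$ and $F_B(M)=(I+M^HM)^{-1/2}$. The key step is a two-sided leave-one-out inequality.

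**Lemma D.1.** *Let $M,H\in\mathbb C^{p\times q}$ and $M_t=M+tH$. For $t$ uniform on the unit circle,*
$$E_t\operatorname{tr}\big[(I+M_t^HM_t)^{-1}M_t^H\,tH\big]\ge D\big(F_A(M)\,H\,F_B(M)\big).$$

*Proof.* Let
$$G(t)=\begin{bmatrix}I\\ M+tH\end{bmatrix}.$$
On the unit circle, $G^HG$ is a positive definite matrix trigonometric polynomial. By the matrix Fejér–Riesz theorem [21], it equals $O^HO$ there for a $q\times q$ matrix polynomial $O(t)$ that is invertible on the closed unit disc.

The function $\Theta=GO^{-1}=\sum_{j\ge0}\Theta_jt^j$ is analytic near the closed disc and satisfies $\Theta^H\Theta=I$ on the circle. Hence $\sum_j\Theta_j^H\Theta_j=I$. Put $C=\Theta_0^H\Theta_0$, which is positive definite because $G(0)$ has full column rank.

Since $G=\Theta O$, the trace in the lemma equals
$$\operatorname{tr}\big[(G^HG)^{-1}G^H\,tG'\big]=\operatorname{tr}\big[\Theta^H\,t\Theta'\big]+\operatorname{tr}\big[O^{-1}\,tO'\big].$$
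The last term is analytic in the disc and vanishes at zero, so its mean is zero. The left side of the lemma is therefore
$$\sum_{j\ge1}j\,\|\Theta_j\|_F^2\ge\operatorname{tr}(I-C). \tag{18}$$

Now let $J=F_A(M)\,[-M\ \ I]$. Then $JJ^H=I$ and $JG(0)=0$, so $J\Theta_0=0$. Differentiating $G=\Theta O$ at zero gives
$$F_A(M)H=JG'(0)=J\Theta_1O(0).$$
Also $F_B(M)^{-2}=G(0)^HG(0)=O(0)^HCO(0)$, so $U=C^{1/2}O(0)F_B(M)$ is unitary. Thus
$$K:=F_A(M)HF_B(M)=J\Theta_1C^{-1/2}U.$$
From $\Theta_1^H\Theta_1\preceq I-C$ we obtain $I+K^HK\preceq U^HC^{-1}U$. Consequently
$$D(K)=q-\operatorname{tr}(I+K^HK)^{-1}\le\operatorname{tr}(I-C).$$
Together with (18), this proves the lemma. ∎

*Proof of Theorem IV.5.* Put $X_{n+1}=X$ and draw one more independent phase $t_{n+1}$. For now, condition on all the snapshots, and let $E_t$ average over the phases. Write $Y_i=P^\perp X_iQ^\perp$.

For $L\in\{n,n+1\}$, let $S_L=\sum_{i\le L}t_iX_i$ and $B=\sum_{i\le L}Y_i^HY_i$. By (1), $D(S_L)\le r+D(\sum_{i\le L}t_iY_i)$. The map $A\mapsto q-\operatorname{tr}(I+A)^{-1}$ is concave on positive semidefinite matrices. Jensen's inequality and $B\succeq Y_i^HY_i$ give
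$$E_tD(S_L)\le r+\sum_{i\le L}\operatorname{tr}\big[Y_i^HY_i(I+B)^{-1}\big]\le r+\sum_{i\le L}D(Y_i). \tag{19}$$
Taking $L=n$ and averaging over the snapshots proves (7).

Next let $\tilde S=S_{n+1}$ and $S^{(i)}=\tilde S-t_iX_i$. We have
$$D(\tilde S)=\sum_{i=1}^{n+1}\operatorname{tr}\big[(I+\tilde S^H\tilde S)^{-1}\tilde S^H\,t_iX_i\big].$$
Apply Lemma D.1 to the $i$th term, with $M=S^{(i)}$ and $H=X_i$, and then use (19):
$$\sum_{i=1}^{n+1}E_tD\big(F_A(S^{(i)})\,X_i\,F_B(S^{(i)})\big)\le E_tD(\tilde S)\le r+\sum_{i=1}^{n+1}D(Y_i).$$
All terms in this inequality are bounded, so we may average over the snapshots. By exchangeability, each term on the left has expectation $E\,D(F_AXF_B)$. Dividing by $n+1$ proves (6). ∎

*Proof of Theorem IV.6.* Let $U,V$ be independent Haar $p\times r$ matrices with orthonormal columns, and let $a>0$. Set one uniformly chosen snapshot among the $n+1$ equal to $aUV^H$, and set the others to zero. Given $U$ and $V$, this sequence is exchangeable and is annihilated by the pair $(UU^H,0)$.

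With probability $1/(n+1)$, all training snapshots vanish and the test snapshot is $aUV^H$. On this event the filter is independent of $(U,V)$. The nonnegative quantities
$$\operatorname{tr}\big[U^H(I-F_A^HF_A)U\big],\qquad \operatorname{tr}\big[V^H(I-F_BF_B^H)V\big]$$
then have means at most $rk/p$. With probability at least $1-4rk/p$, both are at most $1/2$. In that case $s_r(F_AUV^HF_B)\ge1/4$. Therefore
$$E\,D(F_AXF_B)\ge\frac r{n+1}\Big(1-\frac{4rk}p\Big)\frac{a^2}{a^2+4}.$$
Take $p$ and $a$ large, and fix $(U,V)$ attaining at least the average.

For the i.i.d. statement, let each snapshot independently equal $aUV^H$ with probability $1/(n+1)$, and zero otherwise. The same event now has probability $\frac1{n+1}\big(\frac n{n+1}\big)^n\ge\frac1{e(n+1)}$. ∎
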